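\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pred}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Afar}{A_{\mathsf{far}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of Bayes consistency for the LSH classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest-neighbor prediction becomes very fast if the proximity search is
replaced by a majority vote in a single bucket of a locality-sensitive hash
(LSH) table. The main theorem of Efremenko, Kontorovich and Noivirt states that
this rule is Bayes-consistent on $[0,1]^d$, with excess risk
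$O(n^{-\alpha/(2d+6)})$ when the regression function is $\alpha$-H\"older.
We give a short, self-contained proof, for the same algorithm and the same
parameters. It uses one variance bound and two one-line estimates of the
probability that a pair of points collide. It needs no missing-mass bound, no
exponential inequality, and nothing about the shape or the number of the buckets.
\end{abstract}

\section{Introduction}

A majority vote among suitably many nearest neighbors has long been known to
approach the Bayes risk \citep{stone}. Finding those neighbors in a large sample
is costly, and locality-sensitive hashing \citep{im,datar} is a standard way of
finding them approximately. \citet{ekn} proposed to skip the search altogether.
Their learner hashes the sample once, and answers a query with the majority
label of the query's bucket. Training takes time $O(dn\log n)$ and a query takes
time $O(d\log n)$. Their main theorem asserts that the rule is Bayes-consistent
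and gives its rate of convergence.

The original argument is fairly long. It bounds the expectation of a generalized
missing mass, and establishes its concentration through negative association and
the Kearns--Saul inequality. Two further lemmas apply Chernoff bounds to the
numbers of near and far sample points in a bucket, and a conditional binomial
calculation turns these into a risk bound. The purpose of this paper is to show
that these steps can be avoided.

\paragraph{Our contribution.}
We bound the risk of the majority vote for an arbitrary random hash function,
using only its behavior on \emph{pairs} of points. The error of the vote at a
query point is controlled by an expression with the mass of the query's bucket
in the denominator. That mass is random and hard to estimate. We exchange it for
the mass of a small fixed box containing the query, after which the average over
the hash function follows by linearity of expectation. The resulting proof takes
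little more than a page and gives an explicit bound for all $n,d\ge1$. It also
bypasses an unjustified independence step in the original argument
(see Appendix~\ref{app:hyp}).

\paragraph{Related work.}
The closest work is \citet{ekn}, to whom the algorithm and
Theorem~\ref{thm:main} are due; we know of no other proof of that theorem.
Their rule is a histogram on a random partition. Such rules are usually analyzed
by controlling the diameters of the cells together with their occupancy, number
or volume. This is the approach of \citet[Theorem 6.1]{dgl}, of \citet{bdl} for
purely random forests, of \citet{mgs} for Mondrian partitions, of \citet{ot} for
random hyperplane tessellations, and of \citet{bps} for random trees and
prototype rules. We estimate none of these quantities.

Several of our ingredients are borrowed. The first step of
Section~\ref{sec:pairs} is the classical bias--variance estimate for a histogram
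cell \citep[Chapter 9]{dgl}. An auxiliary grid or cover is a standard device for
kernel and nearest-neighbor rules (\citealp[Chapter 10]{dgl};
\citealp[Chapter 19]{ssbd}). \citet{ekn} also use a grid, and we follow them in
splitting a bucket into near and far parts. Hypothesis (a) of
Theorem~\ref{thm:pairs} is of the kind that defines separating random partitions
of metric spaces \citep{bartal,ccggp}. The formula for the collision probability
is from \citet{datar}.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the
results, and Section~\ref{sec:learner} recalls the learner. The proof is in
Sections~\ref{sec:pairs} and~\ref{sec:main}. The appendices discuss other hash
families and are not needed for it.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Learning model.}
Let $\X=[0,1]^d$ with the Euclidean norm $\nrm{\cdot}$, and let $(X,Y)$ have
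distribution $\mathcal D$ on $\X\times\{0,1\}$. The sample
$(x_1,y_1),\dots,(x_n,y_n)$ consists of independent copies of $(X,Y)$. Write
$\mu$ for the law of $X$, and put
\[
\eta(x)=\P(Y=1\mid X=x),\qquad s(x)=2\eta(x)-1 .
\]
The risk of a classifier $f:\X\to\{0,1\}$ is $R(f)=\P(f(X)\ne Y)$. Its minimum
$R^*$ is attained by $f^*=\pred{s>0}$, and conditioning on $X$ gives
\begin{equation}
\label{eq:excess}
R(f)-R^*=\int |s(x)|\,\pred{f(x)\ne f^*(x)}\,d\mu(x).
\end{equation}
A learner with output $f_n$ is \emph{weakly Bayes-consistent} if
$\E[R(f_n)]\to R^*$. The expectation is over both the sample and the learner's
random choices.

We call $\eta$ \emph{$(\alpha,L)$-H\"older} if
$|\eta(x)-\eta(x')|\le L\nrm{x-x'}^\alpha$ for all $x,x'\in\X$. Using another
$\ell_p$ distance here only changes $L$ by a factor depending on $d$ and $p$. As
usual $0<\alpha\le1$, since a larger exponent forces $\eta$ to be constant
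(see also Appendix~\ref{app:hyp}).

\paragraph{Hashing.}
A \emph{random hash function} is a random map $g$ on $\X$, independent of the
sample, for which $\pred{g(x)=g(x')}$ is jointly measurable in $g,x,x'$. The
\emph{bucket} of $x$ is the set $\{x'\in\X:g(x')=g(x)\}$. Note that it is a
region of $\X$, not a set of sample points. The \emph{majority vote} of $g$ is
the classifier
\begin{equation}
\label{eq:vote}
f_n(x)=\mathbf 1\Big[\sum_{i:\,g(x_i)=g(x)}(2y_i-1)>0\Big].
\end{equation}
Thus ties, and buckets containing no sample point, receive the label $0$.

\section{Main Results}
\label{sec:results}

Our goal is the following statement, which is Theorem~1 of \citet{ekn}.

\begin{theorem}
\label{thm:main}
Suppose that $\eta$ is $(\alpha,L)$-H\"older, and let $f_n$ be the output of
Algorithm~\ref{alg}. Then, whatever the marginal $\mu$,
\[
\E[R(f_n)]-R^*=O\big(n^{-\frac{\alpha}{2d+6}}\big),
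\]
with a constant depending only on $d$, $\alpha$ and $L$. In particular, the
learner is weakly Bayes-consistent.
\end{theorem}

\paragraph{Remark.}
Let $w$ be the width of the hash functions. The original analysis looks at
points within distance $w$ of the query. These are only guaranteed to share its
bucket with probability about $n^{-1/2}$, so one must argue that enough of them
do. We look at distances somewhat below $w^2$, where this probability tends to
$1$. Boxes of that size are still far fewer than the sample points.

\medskip
We deduce Theorem~\ref{thm:main} from a bound that holds for every hashing scheme.

\begin{theorem}
\label{thm:pairs}
Suppose that $\eta$ is $(\alpha,L)$-H\"older, and fix a partition of $\X$ into
$t$ Borel sets, called boxes. Let $r,\delta,q\ge0$, and let $g$ be a random hash
function such that
\begin{itemize}
\item[(a)] $\P(g(x)\ne g(x'))\le\delta$ whenever $x$ and $x'$ lie in the same box;
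\item[(b)] $\P(g(x)=g(x'))\le q$ whenever $\nrm{x-x'}>r$.
\end{itemize}
Then the majority vote of $g$ satisfies
\[
\E[R(f_n)]-R^*\le 2Lr^\alpha+\delta+2tq+\sqrt{t/n}.
\]
\end{theorem}

\section{LSH based Learner}
\label{sec:learner}

Algorithm~\ref{alg} is the learner of \citet{ekn}, with their parameters. They
store the vote of each occupied bucket in a table. We omit this bookkeeping,
which does not affect the predictions.

\begin{algorithm}[ht]
\caption{The LSH learner of \citet{ekn}}
\label{alg}
\begin{algorithmic}[1]
\State take $w$ and $p_1$ as in Section~\ref{sec:family}, and let
$m=\big\lfloor \frac{\log n}{2\log(1/p_1)}\big\rfloor$
\State draw $h_1,\dots,h_m$ independently from the family \eqref{eq:family}
\State return the majority vote \eqref{eq:vote} of $g=(h_1,\dots,h_m)$
\end{algorithmic}
\end{algorithm}

\subsection{LSH family}
\label{sec:family}

The hash functions are those of \citet{datar}:
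\begin{equation}
\label{eq:family}
h(x)=\Big\lfloor\frac{\langle a,x\rangle+b}{w}\Big\rfloor ,
\end{equation}
where $a$ is a standard Gaussian vector in $\R^d$, and $b$ is uniform on $[0,w)$
and independent of $a$. The width is
\[
w=\big(1.6\,d^{(d+2)/2}\big)^{\frac1{d+1}}\,u,
\qquad\text{where}\qquad u=n^{-\frac1{2d+6}} .
\]
We use only that $\sqrt d\,u\le w=O(u)$.

Let $Z$ be standard normal and let $\nrm{x-x'}=z$. Given $a$, the offset $b$
separates $x$ from $x'$ with probability $\min\{1,|\langle a,x-x'\rangle|/w\}$.
Since $\langle a,x-x'\rangle$ is distributed as $zZ$,
\begin{equation}
\label{eq:P}
\P(h(x)=h(x'))=P(z):=\E\big[\max\{0,\,1-z|Z|/w\}\big].
\end{equation}
The parameter $p_1$ is $P(w)$, an absolute constant in $(0,1)$.

\section{Proof of Theorem \ref{thm:pairs}}
\label{sec:pairs}

Put $\ell(x)=|s(x)|\,\P(f_n(x)\ne f^*(x)\mid g)\in[0,1]$. By \eqref{eq:excess},
the quantity to be bounded is $\int\E[\ell(x)]\,d\mu(x)$. Fix $x$. Let $C$ be
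its box, let $A$ be its bucket, and let $\Afar=\{x'\in A:\nrm{x-x'}>r\}$.

\paragraph{Averaging over the sample.}
Condition on $g$. The normalized vote
\[
V=\frac1n\sum_{i=1}^n(2y_i-1)\pred{x_i\in A}
\]
has mean $\int_A s\,d\mu$ and variance at most $\mu(A)/n$. If
$f_n(x)\ne f^*(x)$, then exactly one of $V$ and $s(x)$ is positive, and so
$|s(x)|\mu(A)\le|V-s(x)\mu(A)|$. Therefore
\begin{align}
\mu(A)\,\ell(x)
&\le \E\Big[\,\Big|V-\int_A s\,d\mu\Big|\;\Big|\;g\Big]
 +\int_A|s(x')-s(x)|\,d\mu(x')\nonumber\\
&\le \sqrt{\mu(A)/n}+2Lr^\alpha\mu(A)+2\mu(\Afar).
\label{eq:bucket}
\end{align}

\paragraph{Exchanging the bucket for the box.}
Let $\lambda=\mu(A\cap C)/\mu(A)$, with $0/0=0$. Since $\ell(x)\le1$, we have
$\mu(C)\ell(x)\le\lambda\mu(A)\ell(x)+\mu(C\setminus A)$. Substitute
\eqref{eq:bucket}, and use $\lambda\le1$ and
$\lambda^2\mu(A)\le\lambda\mu(A)\le\mu(C)$, to get
\begin{equation}
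\label{eq:box}
\mu(C)\,\ell(x)\le\sqrt{\mu(C)/n}+2Lr^\alpha\mu(C)+2\mu(\Afar)+\mu(C\setminus A).
\end{equation}

\paragraph{Averaging over the hash function.}
On the right of \eqref{eq:box}, only the last two terms are random. By Fubini's
theorem, (a) gives $\E[\mu(C\setminus A)]\le\delta\mu(C)$ and (b) gives
$\E[\mu(\Afar)]\le q$. As this holds for every $x\in C$,
\[
\int_C\E[\ell(x)]\,d\mu(x)\le\mu(C)\sup_{x\in C}\E[\ell(x)]
\le\sqrt{\mu(C)/n}+(2Lr^\alpha+\delta)\mu(C)+2q .
\]
Sum over the $t$ boxes, noting that $\sum_C\sqrt{\mu(C)}\le\sqrt t$ by
Cauchy--Schwarz.\qed

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

Since $\E|Z|\le1$ and the density of $|Z|$ is at most $1$, formula \eqref{eq:P}
gives
\begin{equation}
\label{eq:two}
1-P(z)\le z/w
\qquad\text{and}\qquad
P(z)\le\P(|Z|<w/z)\le w/z .
\end{equation}

For (a), cut $\X$ into $t=k^d$ cubes of side $1/k$, where
$k=\lfloor u^{-2-4/d}\rfloor\ge\frac12u^{-2-4/d}$. Then $t\le u^{-2d-4}=nu^2$,
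and each cube has diameter $\sqrt d/k\le2wu^{1+4/d}$. By \eqref{eq:two} and a
union bound over $h_1,\dots,h_m$, we may take $\delta=2mu^{1+4/d}$.

For (b), let $r=w/p_1^2$. By \eqref{eq:two} and the independence of
$h_1,\dots,h_m$, we may take $q=p_1^{2m}$. The choice of $m$ gives
$q\le1/(p_1^2n)$.

Theorem~\ref{thm:pairs} now yields, for all $n,d\ge1$,
\[
\E[R(f_n)]-R^*\le 2L\big(w/p_1^2\big)^\alpha+2mu^{1+4/d}+2u^2/p_1^2+u .
\]
The first term is $O(u^\alpha)$. The others are $O(u)$, because $m=O(\log n)$.
Since $u\le u^\alpha=n^{-\alpha/(2d+6)}$, the theorem follows.\qed

\appendix

\section{Other stable distributions}
\label{app:stable}

\citet{ekn} mention a variant for $\ell_p$, $0<p\le2$, in which the coordinates
of $a$ are independent copies of a symmetric $p$-stable variable $Z$. The same
proof covers it.

\begin{theorem}
\label{thm:stable}
With the $p$-stable family, Algorithm~\ref{alg} satisfies
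$\E[R(f_n)]-R^*=O(n^{-\min\{\alpha,p\}/(2d+6)})$ whenever $\eta$ is
$(\alpha,L)$-H\"older. It is thus weakly Bayes-consistent for all $p\in(0,2]$,
and has the rate of Theorem~\ref{thm:main} for all $p\in[\alpha,2]$, in
particular whenever $\ell_p$ is a norm.
\end{theorem}

\begin{proof}
We use the following standard facts \citep[Chapter 1]{st}. The variable $Z$ has
a bounded continuous density, positive at $0$; $\E|Z|^\theta<\infty$ for
$0<\theta<p$; and $\langle a,v\rangle$ is distributed as $\nrm v_pZ$. Hence
\eqref{eq:P} holds with $z=\nrm{x-x'}_p$, and $p_1\in(0,1)$ does not depend on
$n$. Put $\beta=\min\{1,p\}$ and $\theta=\beta d/(d+1)$. Since
$\min\{1,y\}\le y^\theta$ for $y\ge0$, in place of \eqref{eq:two} we have, for
some constant $K$,
\[
1-P(z)\le K(z/w)^\theta\qquad\text{and}\qquad P(z)\le Kw/z .
\]
Also $\nrm v\le\nrm v_p\le d^{1/p}\nrm v$. So Theorem~\ref{thm:pairs} applies,
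with the cubes and the $q$ of Section~\ref{sec:main}, with $r=Kw/p_1^2$, and with
$\delta=O(mu^{\beta(d+4)/(d+1)})=O(u^\beta)$. The resulting bound is
$O(u^\alpha+u^\beta)$.
\end{proof}

\section{Remarks on the hypotheses}
\label{app:hyp}

One distribution shows why the statements above cannot be made unrestricted.
Let $\eta\equiv1$, and let $\mu$ be uniform on the first coordinate edge of
$\X$, which we identify with $[0,1]$. Then $R^*=0$, and the vote errs exactly
when the bucket of the query contains no sample point. We take $n$ large.

\paragraph{Sensitivity alone is not enough.}
In a remark separate from their Theorem~1, \citet[Section 4.1]{ekn} assert
consistency for every $(r_n,cr_n,p_1',p_2')$-sensitive family with
$(p_1')^2>p_2'$, $r_n\to0$ and $1/r_n=o(\sqrt n)$. Sensitivity means that points
within distance $r_n$ collide with probability at least $p_1'$, and points at
distance at least $cr_n$ with probability at most $p_2'$. This extension is
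false. Let $h$ be drawn from \eqref{eq:family} with probability $1/2$, and be
the identity map otherwise. By \eqref{eq:P} and \eqref{eq:two}, this family is
$(w,cw,p_1/2,1/(2c))$-sensitive, and it meets all three conditions for
$c=3/p_1^2$. Yet $g$ is injective with probability at least $1-2^{-m}\to1$, so
the expected risk tends to $1$.

The example also locates a gap in the original argument. Its Lemmas~4 and~5
bound the number of near sample points in the bucket from below by a binomial
variable, using only sensitivity. But the collisions all involve the same $g$
and need not be independent. Our proof uses independence of the sample points
only conditionally on $g$.

\paragraph{The range of $\alpha$.}
The convention $\alpha\le1$ is implicit in \citet{ekn}. For $\alpha>1$ the
function $\eta$ is constant, so consistency follows from the case $\alpha=1$.
The rate, however, cannot hold for all $\alpha$. By \eqref{eq:P}, $h_1$
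separates $1/(2n)$ from $1/n$ with probability $\Omega(1/n)$. Independently,
with probability $\Omega(1/n)$ the query lies in $[0,1/(2n)]$ and the whole
sample lies in $[1/n,1]$. Since $h_1$ is monotone along the edge, the expected
risk is $\Omega(n^{-2})$.

\paragraph{The range of $p$.}
The exponent in Theorem~\ref{thm:stable} must deteriorate as $p\to0$. For $p<2$,
the tail $\P(|Z|>y)$ is of order $y^{-p}$ as $y\to\infty$
\citep[Chapter 1]{st}. So with probability $\Omega(n^{-p})$, the first
coordinate of the vector $a$ defining $h_1$ exceeds $2nw$ in absolute value.
Every bucket then has mass at most $1/(2n)$, and misses the sample with
probability at least $1/2$. The expected risk is therefore $\Omega(n^{-p})$.

\begin{thebibliography}{99}

\bibitem[Bartal(1996)]{bartal}
Y.~Bartal.
Probabilistic approximation of metric spaces and its algorithmic applications.
In \emph{FOCS}, 1996.

\bibitem[Bettinger et~al.(2026)]{bps}
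J.~Bettinger, F.~Portier, and A.~Saumard.
Pointwise convergence of purely random partition estimators: from random trees
to prototype rules. arXiv:2608.08360, 2026.

\bibitem[Biau et~al.(2008)]{bdl}
G.~Biau, L.~Devroye, and G.~Lugosi.
Consistency of random forests and other averaging classifiers.
\emph{Journal of Machine Learning Research}, 9:2015--2033, 2008.

\bibitem[Charikar et~al.(1998)]{ccggp}
M.~Charikar, C.~Chekuri, A.~Goel, S.~Guha, and S.~Plotkin.
Approximating a finite metric by a small number of tree metrics.
In \emph{FOCS}, 1998.

\bibitem[Datar et~al.(2004)]{datar}
M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni.
Locality-sensitive hashing scheme based on $p$-stable distributions.
In \emph{Symposium on Computational Geometry}, pages 253--262, 2004.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

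\bibitem[Efremenko et~al.(2020)]{ekn}
K.~Efremenko, A.~Kontorovich, and M.~Noivirt.
Fast and Bayes-consistent nearest neighbors.
In \emph{AISTATS}, PMLR 108:1276--1286, 2020. arXiv:1910.05270.

\bibitem[Indyk and Motwani(1998)]{im}
P.~Indyk and R.~Motwani.
Approximate nearest neighbors: towards removing the curse of dimensionality.
In \emph{STOC}, pages 604--613, 1998.

\bibitem[Mourtada et~al.(2020)]{mgs}
J.~Mourtada, S.~Ga\"iffas, and E.~Scornet.
Minimax optimal rates for Mondrian trees and forests.
\emph{Annals of Statistics}, 48(4):2253--2276, 2020.

\bibitem[O'Reilly and Tran(2021)]{ot}
E.~O'Reilly and N.~M. Tran.
Minimax rates for high-dimensional random tessellation forests.
arXiv:2109.10541, 2021.

\bibitem[Samorodnitsky and Taqqu(1994)]{st}
G.~Samorodnitsky and M.~S. Taqqu.
\emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
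S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Stone(1977)]{stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5(4):595--620, 1977.

\end{thebibliography}

\end{document}
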